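\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cK}{{\cal K}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\Disc}{\mathop{\rm Disc}\nolimits}

\title{Homogeneity of embedded coin-tossing games for almost every grid
and its application to asset trading games in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for how many grid sizes a single continuous price path can make the embedded coin-tossing game of Takeuchi, Kumon and Takemura (2008) inhomogeneous with respect to shifts. If the crossings of the path are spread over the price levels at a polynomial rate, we show that homogeneity for blocks of length two holds for almost every grid size, and we determine the largest possible Hausdorff dimension of the grid sizes with a given degree of inhomogeneity. For every greater block length, homogeneity can fail for all small grid sizes. We then derive growth rates of Bayesian strategies without assuming homogeneity, both for individual paths and for general self-similar processes.
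\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{sv}, a price path is chosen by a player called Market, and no probability law is assumed for it. Takeuchi, Kumon and Takemura \cite{tkt1}, \cite{tkt} considered an Investor who trades whenever the log price reaches a new level of a grid of mesh $\eta$. The upward and downward moves $x_1x_2\dots x_n$ form an embedded coin-tossing game. For a path with variation exponent $p=1/H$ they found that the first-order Markovian strategy has the growth rate $D(2^{1-p}\|1/2)$ per round, where $D$ is the Kullback divergence, and that the block strategy of length two has half this rate. The result was applied to stock prices in \cite{ttk}.

Propositions 4.1 and 4.2 of \cite{tkt} rest on two assumptions. Let $n_k$ be the number of rounds for the mesh $\eta_k=2^{-k}$. Let $m_k^{ij}$ and $\tilde m_k^{ij}$ count the pair $(ij)$ among $(x_1x_2)(x_3x_4)\dots$ and among $(x_2x_3)(x_4x_5)\dots$. The assumptions are
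\begin{equation}
\label{eq:tkt}
n_{k+1}/n_k\to 2^p, \qquad m_k^{ij}/\tilde m_k^{ij}\to 1\quad (i,j=0,1).
\end{equation}
The first expresses the roughness of the path. The second is called homogeneity with respect to shifts. The authors explain in their last section that they could not obtain it by forcing, and that (\ref{eq:tkt}) is hard to check even for fractional Brownian motion.

Market can indeed violate homogeneity for a given grid, by placing its turning points at suitable levels. However, the mesh is Investor's choice, and $\eta_k=\theta2^{-k}$ would serve equally well for any $\theta\in[1,2]$. In this paper we ask for how many $\theta$ one path can be inhomogeneous.

The answer depends on how the crossings are spread over the levels. Suppose that no cell of length $\eta$ carries more than a fraction $\eta^{s+o(1)}$ of them, where $0<s\le1$. We prove that the set of $\theta$ for which the relative inhomogeneity of pairs is infinitely often as large as $\eta_k^\beta$ has Hausdorff dimension at most
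\[
1-s+2\beta \qquad (0\le\beta\le s/2).
\]
For every $p$ and $s$ there is a path which attains this bound for all $\beta$. Outside a set of dimension $1-s$, the second assumption in (\ref{eq:tkt}) follows from the first, and the frequencies of all finite patterns are asymptotically independent of the position of the grid. The block length two is essential: for each length $b\ge3$ we construct a path with $s>0$ which is inhomogeneous for every small mesh. Finally we show that (\ref{eq:tkt}) holds in probability, for every $\theta$, for continuous self-similar processes with stationary ergodic increments and a moment of order above $p$.

Earlier results of this kind are probabilistic. Chacon et al.\ \cite{chacon} proved that the normalized crossing numbers of Brownian motion have a limit which does not depend on the grid. The closest work is by Das, {\L}ochowski, Matsuda and Perkowski \cite{dlmp}, who proved almost sure convergence of $\eta_k^pn_k$ for fractional Brownian motion. They compare a given grid with the average over its shifts. Noting that the dependence on the shift can not be estimated path by path, they use stochastic sewing and a Gaussian change of measure. We show that a pathwise estimate does exist once a small set of meshes is discarded. Cont \cite{cont} studies shifted grids on the time axis, which is a different problem.

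Our method comes from metric number theory. The discrepancy of dilated sequences and its exceptional sets were studied by Erd\H{o}s and Taylor \cite{et}, by Baker \cite{baker}, who used the large sieve, and by Haili and Nair \cite{hn}. The usual large sieve argument gives the dimension bound $1-(s-2\beta)/(1+\beta)$ in our problem. The sharp bound needs an additional counting lemma, which also has a consequence for dilated sequences (Section \ref{sec:discussions}).

The paper is arranged as follows. Section \ref{sec:prelim} contains notation and preliminary facts. In Section \ref{sec:patterns} we treat pairs first, and then Markovian patterns and longer blocks. In Section \ref{sec:application} we apply the results to growth rates. Section \ref{sec:discussions} contains some remarks, and the counting lemma is proved in the Appendix. Each proposition is stated at the end of the subsection which proves it.

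\section{Preliminaries on embedded coin-tossing games and level crossings}
\label{sec:prelim}

In this section we define the counts to be studied, represent crossing numbers by a family of intervals, and recall two inequalities from uniform distribution. The letters $C,c$ denote positive constants which may change from line to line. Dimension always means Hausdorff dimension.

\subsection{Embedded games and their shifts}

Let $S(t)$, $0\le t\le T$, be a positive, continuous and nonconstant price path. Put $X(t)=\log(S(t)/S(0))$ and $A=\max|X|$. For $\eta>0$ and $a\in\bR$, list the successive levels of the grid $a+\eta\bZ$ visited by $X$, ignoring immediate repetitions. Writing $1$ for an upward move and $0$ for a downward move, we get a finite sequence $x_1\dots x_n$ with $n=n(\eta,a)$. An Investor who trades at these visits plays a coin-tossing game with risk neutral probability $\rho=1/(1+e^\eta)$. The game of \cite{tkt} has $a=0$.

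For a pattern $w\in\{0,1\}^r$, $r\ge1$, let $F^w(\eta,a)$ be the number of possibly overlapping occurrences of $w$ which start from the level $a$. Put
\[
m^w(\eta,a)=\sum_{j\in\bZ}F^w(\eta,a+2j\eta),\qquad
q^w(\eta,a)=m^w(\eta,a)+m^w(\eta,a+\eta).
\]
Thus $q^w$ counts all occurrences of $w$. From now on
\[
\eta_k=\theta2^{-k}\quad(1\le\theta\le2),\qquad n_k=n(\eta_k,0).
\]
After an even number of moves the path is at an even level. Hence the counts in (\ref{eq:tkt}) are $m_k^{ij}=m^{ij}(\eta_k,0)$ and $\tilde m_k^{ij}=m^{ij}(\eta_k,\eta_k)$. We measure inhomogeneity by
\[
\Delta^w(\eta)=\sup_{a,a'}|m^w(\eta,a)-m^w(\eta,a')|,\qquad
\Delta(\eta)=\max_{|w|\le2}\Delta^w(\eta),
\]
where $|w|$ is the length of $w$. A bar denotes the average over $a\in[0,2\eta]$. Clearly
\begin{equation}
\label{eq:average}
|q^w(\eta,a)-\bar q^w(\eta)|\le2\Delta^w(\eta),\qquad
|n(\eta,a)-\bar n(\eta)|\le4\Delta(\eta).
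\end{equation}

We use three facts from \cite{tkt}. By Lemma 4.1 there,
\begin{equation}
\label{eq:nested}
m^{ii}(\eta,0)=q^i(2\eta,0),\qquad i=0,1.
\end{equation}
By Sections 3.1 and 3.2 there, the capitals after $n$ rounds of the Markovian strategy of order $r$ and, for $a=0$, of the block strategy of length two satisfy
\begin{align}
\log\cK^{M,r}&=\sum_{w\in\{0,1\}^r}q^wD(q^{w1}/q^w\,\|\,\rho)+O(\log n),
\label{eq:markov}\\
\log\cK^{B}&=\sum_{i,j}m^{ij}\log\frac{2m^{ij}}{n\rho^{i+j}(1-\rho)^{2-i-j}}+O(\log n),
\label{eq:block}
\end{align}
uniformly in the moves and in $\eta\le1$. Here $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Since $|q^1-q^0|\le2A/\eta$ and $|q^{10}-q^{01}|\le1$, it follows that
\begin{equation}
\label{eq:markov1}
n^{-1}\log\cK^{M,1}=D(q^{00}/q^0\,\|\,1/2)+o(1)
\qquad(\eta\to0,\ n\eta\to\infty).
\end{equation}

\subsection{Level crossings}
\label{subsec:crossings}

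For $y<z$ let $N^1(y,z)$ and $N^0(y,z)$ be the numbers of upcrossings and downcrossings of $[y,z]$, and let $N=N^0+N^1$. We shall compare
\[
\bar n(\eta)=\frac1\eta\int N(a,a+\eta)\,da
\qquad\text{with}\qquad
n^*(\eta)=\sup_aN(a,a+\eta).
\]
Both are nonincreasing in $\eta$, and neither refers to a particular grid. In fact $\eta\bar n(\eta)$ is the truncated variation of $X$ \cite{lochowski}. An interval of length $\eta$ contains a cell of every grid of mesh $\eta/2$, so $n^*(\eta)\le\bar n(\eta/2)$.

Let $p>1$ and $0<s\le1$. We say that the path is {\em of type $(p,s)$} if
\[
\bar n(\eta)=\eta^{-p+o(1)},\qquad n^*(\eta)\le\eta^{s-p+o(1)}\qquad(\eta\to0).
\]
The first condition implies that the variation exponent is $p$ \cite{picard}. Some condition on $n^*$ is necessary for our results. For a succession of tents with base at level $0$ and heights $i^{-1/p}$, $i\ge1$, the pattern $01$ always starts from the level $\eta$. Thus $m^{01}(\eta,0)=0$ and $m^{01}(\eta,\eta)\asymp\bar n(\eta)\asymp n^*(\eta)$ for all small $\eta$.

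For H\"older paths the condition is mild. Let $\omega$ be the occupation measure of $X$. If $X$ is H\"older of order $\alpha$, a crossing of $[y,z]$ spends time at least $c(z-y)^{1/\alpha}$ in $(y,z)$. Hence
\[
N(a,a+\eta)\le C\eta^{-1/\alpha}
\min\big\{\omega((a,a+\eta/2)),\ \omega((a+\eta/2,a+\eta))\big\}.
\]
So the second condition holds with $s=1$ if $X$ is H\"older of every order below $1/p$ and $\omega$ has a bounded density. Moreover, the minimum tends to zero uniformly in $a$ for every $\omega$. Indeed, if $a\to a_0$ and $\eta\to0$, one of the two intervals lies in a shrinking punctured neighborhood of $a_0$. Therefore
\begin{equation}
\label{eq:holder}
n^*(\eta)=o(\eta^{-1/\alpha})\qquad\text{for every $\alpha$-H\"older path.}
\end{equation}

The following representation is known in various forms, as the rainflow count or the persistence barcode of the path (\cite{rychlik}, \cite{picard}, \cite{perez}). We include a proof of the form we need.

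\begin{lemma}
\label{lem:intervals}
There are families $\cI^0,\cI^1$ of closed subintervals of $[-A,A]$, with repetitions allowed, such that
\[
N^i(y,z)=\#\{I\in\cI^i:[y,z]\subset I\}\qquad(y<z,\ i=0,1).
\]
Let $\nu_h$ be the counting measure of the endpoints of those intervals in the two families whose length is at least $h$. Then
\[
\nu_h(\bR)\le2\bar n(h/2),\qquad \nu_h([a,a+h/2])\le2n^*(h/2).
\]
\end{lemma}

\begin{proof}
The upcrossings of $[y,z]$ correspond to the components of $\{X>y\}$ which do not contain the time $0$ and on which $X$ reaches $z$. For a time $t$, let $J_t$ be the set of $y<X(t)$ such that the component containing $t$ does not contain $0$ and has $t$ as its first maximizer. This component shrinks as $y$ increases, and it is the union of the corresponding components for $y'>y$. Hence $J_t$ is empty or of the form $[u_t,X(t))$, with $u_t\ge\min X$. The intervals $[u_t,X(t)]$ form $\cI^1$. The same argument for $-X$ gives $\cI^0$.

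An interval of length at least $h$ contains a cell of every grid of mesh $h/2$, so there are at most $\bar n(h/2)$ of them. If it has an endpoint in $[a,a+h/2]$, then it contains $[a+h/2,a+h]$ or $[a-h/2,a]$.
\end{proof}

\subsection{Discrepancy and the large sieve}

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For a finite measure $\mu$ on $\bR$ put $\hat\mu(\lambda)=\int e(\lambda x)\mu(dx)$ and
\[
\Disc(\mu,\lambda)=\sup_J\big|\mu\{x:\lambda x\bmod1\in J\}-|J|\mu(\bR)\big|,
\]
where $J$ ranges over the arcs of $\bR/\bZ$. The Erd\H{o}s--Tur\'an inequality (\cite[Chapter 1]{montgomery}) states that for every positive integer $Y$
\begin{equation}
\label{eq:ET}
\Disc(\mu,\lambda)\le C\Big(\frac{\mu(\bR)}Y+\sum_{l=1}^Y\frac{|\hat\mu(l\lambda)|}l\Big).
\end{equation}
We use the large sieve in the following form, with Gallagher's proof.

\begin{lemma}
\label{lem:sieve}
Let $Z\ge R\ge1$. Suppose that $\mu$ is supported in $[-A,A]$ and gives mass at most $M$ to each interval of length $1/R$. Then
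\[
\sum_{0\le j\le2Z}\ \sup_{[j,j+1]}|\hat\mu|^2\le C(1+A^2)ZM\mu(\bR).
\]
\end{lemma}

\begin{proof}
The $j$-th term is at most $\int_j^{j+1}(2|\hat\mu|^2+|\hat\mu'|^2)$. Both $\hat\mu$ and $\hat\mu'$ are transforms of measures $\sigma$ with $|\sigma|\le(1+2\pi A)\mu$. The function $(\sin u/u)^2$, $u=\pi\lambda/(6Z)$, is at least $4/\pi^2$ for $|\lambda|\le3Z$, and its Fourier transform is $6Z(1-6Z|x|)_+$. Hence
\[
\int_0^{3Z}|\hat\sigma|^2\le CZ\iint_{|x-y|\le1/(6Z)}|\sigma|(dx)|\sigma|(dy)
\le C(1+A^2)ZM\mu(\bR).\qedhere
\]
\end{proof}

\section{Homogeneity of block patterns and Markovian patterns}
\label{sec:patterns}

We begin with pairs, for which there is an exact formula and a sharp bound. We then consider patterns of arbitrary length, and finally the shifts of longer blocks.

\subsection{Blocks of length two}
\label{subsec:pairs}

Let $X$ be of type $(p,s)$. Put $\lambda=1/(2\eta)$ and $\psi(y)=y-\lfloor y\rfloor-1/2$. For $y\le z$ the number of integers in $[y,z]$ is $z-y-\psi(z)-\psi(-y)$. Let $w$ consist of $r$ ones, where $r=1$ or $2$. Then $F^w(\eta,a)=N^1(a,a+r\eta)$, and Lemma \ref{lem:intervals} gives
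\begin{equation}
\label{eq:sawtooth}
m^w(\eta,a)=\sum_{\substack{[u,v]\in\cI^1\\ v-u\ge r\eta}}
\Big\{\lambda(v-u)-\frac r2-\psi\Big(\lambda(v-a)-\frac r2\Big)-\psi\big(\lambda(a-u)\big)\Big\}.
\end{equation}
For $r$ zeros the same formula holds with $\cI^0$ and $a-r\eta$ in place of $\cI^1$ and $a$. Also $m^{10}=m^1-m^{11}$ and $m^{01}=m^0-m^{00}$, up to an error of at most one.

Since $\psi(y)=\int_0^1({\bf 1}\{y-\lfloor y\rfloor>t\}-(1-t))\,dt$, we have $|\int\psi(y\pm\lambda x)\mu(dx)|\le\Disc(\mu,\lambda)$ for every $y$. So the dependence of (\ref{eq:sawtooth}) on $a$ is controlled by the discrepancy of the endpoints. For $\eta=\eta_k$ write
\[
\lambda=R\tau,\qquad R=2^{k-2},\qquad \tau=2/\theta\in[1,2].
\]
In each of $\cI^0$ and $\cI^1$, arrange the intervals of length at least $2^{-k}$ by decreasing length. Their left endpoints and their right endpoints form four lists, which do not depend on $\theta$. For a list ${\bf y}$, let $\Disc^*({\bf y},\lambda)$ be the largest discrepancy of the counting measure of an initial segment. Then
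\begin{equation}
\label{eq:four-lists}
\Delta(\eta_k)\le C+C\max_{\bf y}\Disc^*({\bf y},R\tau),
\end{equation}
where the maximum is over the four lists. By Lemma \ref{lem:intervals} they satisfy the assumptions of the next lemma.

\begin{lemma}
\label{lem:dimension}
Let $p>0$, $0<s\le1$ and $0\le\beta<s/2$. For each power of two $R$, let ${\bf y}_R$ be a list of at most $R^{p+o(1)}$ points in $[-A,A]$, with at most $R^{p-s+o(1)}$ points in any interval of length $1/R$. Then the set of $\tau\in[1,2]$ such that $\Disc^*({\bf y}_R,R\tau)\ge R^{p-\beta}$ for infinitely many $R$ has dimension at most $d=1-s+2\beta$.
\end{lemma}

\begin{proof}
For ${\bf y}_R=(y_i)$ put $G(\lambda)=\max_{i'}|\sum_{i\le i'}e(\lambda y_i)|$ and $G_j=\sup_{[j,j+1]}G$. As in the Rademacher--Menshov inequality, each initial segment is a union of $O(\log R)$ dyadic blocks of indices. So $G^2$ is at most $O(\log R)$ times the sum, over all dyadic blocks, of the squared moduli of their exponential sums. Applying Lemma \ref{lem:sieve} to each block, we obtain
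\begin{equation}
\label{eq:maximal}
\sum_{0\le j\le2Z}G_j^2\le ZR^{2p-s+o(1)}\qquad\text{uniformly in }Z\ge R.
\end{equation}

Suppose that $R$ is large and $\Disc^*({\bf y}_R,R\tau)\ge R^{p-\beta}$. By (\ref{eq:ET}) with $R$ terms, there is a power of two $Y$, $1\le Y\le R$, such that
\begin{equation}
\label{eq:large}
\sum_{Y/2<l\le Y}G(lR\tau)\ge YR^{p-\beta}/\log^2R.
\end{equation}
Fix $R$ and $Y$. Put $Z=RY$ and write $Y=Z^\gamma$, so that $0\le\gamma\le1/2$. Let $\Theta$ be a maximal $1/Z$-separated set of points $\tau\in[1,2]$ satisfying (\ref{eq:large}), and suppose that it has $K\ge1$ elements.

Let $r_j$ be the number of pairs $(l,\tau)$ with $Y/2<l\le Y$, $\tau\in\Theta$ and $lR\tau\in[j,j+1)$. Two pairs counted by the same $r_j$ satisfy $|\log(l\tau/(l'\tau'))|\le2/Z$. Hence Lemma \ref{lem:counting} of the Appendix gives $\sum_jr_j^2\le YK^{1+\gamma}R^{o(1)}$. Summing (\ref{eq:large}) over $\Theta$ and using the Cauchy--Schwarz inequality and (\ref{eq:maximal}), we get
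\[
(KYR^{p-\beta})^2\le R^{o(1)}\Big(\sum_jr_jG_j\Big)^2
\le YK^{1+\gamma}\cdot ZR^{2p-s+o(1)}.
\]
This says that $K^{1-\gamma}\le R^{d+o(1)}$. Since $R=Z^{1-\gamma}$, we have $K\le Z^{d+o(1)}$, uniformly in $Y$.

Thus the solutions of (\ref{eq:large}) are covered by $Z^{d+o(1)}$ intervals of length $2/Z$. For every $d'>d$, the sum of $Z^{d-d'+o(1)}$ over all powers of two $Y\le R$ converges. This proves the lemma.
\end{proof}

We apply the lemma to (\ref{eq:four-lists}), with exponents slightly larger than $\beta$. This gives our first result, in which the dimension bound is trivial for $\beta=s/2$.

\begin{proposition}
\label{prop:upper}
Let $X$ be any path of type $(p,s)$. For $0\le\beta\le s/2$ the set
\[
E_\beta=\Big\{\theta\in[1,2]:\ \limsup_{k\to\infty}\frac{\log\Delta(\eta_k)}{\log(1/\eta_k)}\ge p-\beta\Big\}
\]
has dimension at most $1-s+2\beta$. In particular $\Delta(\eta_k)\le\eta_k^{s/2+o(1)}\bar n(\eta_k)$ for almost every $\theta$.
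\end{proposition}

\subsection{Sharpness of the bound}
\label{subsec:sharp}

Fix $p>1$ and $0<s\le1$. We construct a random path which attains the bound for all $\beta$, even when only the two counts in (\ref{eq:tkt}) are compared.

Let $\ell_i=i^{-1/p}$ and $v_i\in[1,3]$, $i\ge1$. The path rises from $0$ to $3$ at unit speed. On reaching $v_i$ it makes a dip straight down to $v_i-\ell_i$ and back, which takes time $2^{-i}$. We then rescale time to $[0,T]$. The path is continuous because $\ell_i\to0$. Every downcrossing lies within one dip, so we may take $\cI^0=\{[v_i-\ell_i,v_i]\}$, and $N^1=N^0+1$ on subintervals of $[0,3]$. Whatever the $v_i$ are,
\begin{equation}
\label{eq:means}
\bar n(\eta)\sim\frac{2\eta^{-p}}{p-1},\qquad
\bar m^{00}(\eta)=\sum_i(\lambda\ell_i-1)_+\sim\frac{\lambda^p}{p-1}.
\end{equation}

We now choose the distribution of the $v_i$. Take an infinite set $\cR$ of powers of two, with successive ratios at least $8$, and attach a rational $\beta=\beta(R)\in[0,s/2)$ to each $R\in\cR$. We require that every such rational occur infinitely often and that $R^{s-2\beta(R)}\to\infty$. For $R\in\cR$, let $g$ be the power of two in $[R^{2\beta},2R^{2\beta})$ and put
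\[
Q=\lceil10R^{1-s}\rceil,\qquad J=Q(2g+1),\qquad L=\frac{3R}{2J}\asymp R^{s-2\beta}.
\]
The Rudin--Shapiro signs $\varepsilon_r=\pm1$ satisfy $|\sum_{r=1}^g\varepsilon_re(ry)|\le\sqrt{2g}$ for all $y$ \cite{rudin}. Define
\[
\Phi(y)=\sum_{|i|<Q}\Big(1-\frac{|i|}Q\Big)e\big(i(2g+1)y\big)\cdot
\Big(1+\frac1{\sqrt{2g}}\sum_{r=1}^g\varepsilon_r\cos2\pi ry\Big)
=\sum_{|j|<J}c_je(jy).
\]
The first factor is a Fej\'er kernel, so $0\le\Phi\le2Q$. Each integer has a unique representation $j=i(2g+1)+r$ with $|r|\le g$. Hence $c_j=c_{-j}$ is real, $|c_j|\le c_0=1$, and
\begin{equation}
\label{eq:coefficients}
|c_j|\ge\tfrac15(8g)^{-1/2}\ge R^{-\beta}/20\qquad(|j|\le3J/4).
\end{equation}

Let $\phi$ be a smooth probability density supported in $[1,3]$, and let $f_R(x)=\kappa\phi(x)\Phi(Lx)$, where $\kappa$ is the normalizing constant. Then
\begin{equation}
\label{eq:transform}
\hat f_R(\lambda)=\kappa\sum_{|j|<J}c_j\hat\phi(\lambda-jL).
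\end{equation}
Since $\hat\phi$ decays faster than any power and $L\to\infty$, we have $\kappa\to1$. After discarding finitely many $R$ we may assume $1/2\le\kappa\le2$ and $L\ge2$. As $JL=3R/2$, we also have, for every $\alpha>0$,
\begin{equation}
\label{eq:decay}
|\hat f_R(\lambda)|\le C_\alpha\lambda^{-\alpha}\qquad(\lambda\ge2R,\ R\in\cR).
\end{equation}

Fix a small $\epsilon_0\in(0,0.05]$. Call the $i$-th dip an {\em $R$-dip} if $1.15\le R\ell_i\le1.15+\epsilon_0$. For large $R$ the number of $R$-dips is of order $\epsilon_0R^p$. Let the $v_i$ be independent, with density $\phi_i=f_R$ for the $R$-dips, $R\in\cR$, and $\phi_i=\phi$ for all other dips.

We first check the type of the path. We have $\phi_i\le C\ell_i^{s-1}$. So the number of dips of depth at least $\eta$ which cover a given level is a sum of independent indicators, with mean at most $C\sum_{\ell_i\ge\eta}\ell_i^s\le C\eta^{s-p}$. Apply Chernoff's bound and the Borel--Cantelli lemma to the levels in $\eta\bZ\cap[0,3]$, with $\eta=2^{-k}$. Every cell of length $\eta$ in $[0,3]$ contains one of these levels. Hence almost surely $n^*(\eta)=O(\eta^{s-p})$, and the path is of type $(p,s)$.

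Next, (\ref{eq:sawtooth}) and the Fourier series of $\psi$ give
\begin{equation}
\label{eq:expectation}
{\rm E}\,m^{00}(\eta,a)-\bar m^{00}(\eta)=\sum_{i:\,\lambda\ell_i\ge1}\ \sum_{l\ge1}\frac1{\pi l}
\,{\rm Im}\big[\hat\phi_i(l\lambda)e(-l\lambda a)(1-e(-l\lambda\ell_i))\big].
\end{equation}
Choose $t_0\in(0,1)$ such that $|\hat\phi(t)-1|\le0.1$ for $|t|\le t_0$. For a rational $\beta\in[0,s/2)$, let $\Gamma_\beta$ be the set of $\tau\in[1,1.1]$ for which there are infinitely many $R\in\cR$ with
\[
\beta(R)=\beta\quad\text{and}\quad R\tau=jL+t\ \text{ for some } j\in\bZ,\ |t|\le t_0.
\]
Fix $\tau\in\Gamma_\beta$, let $R$ tend to infinity through these values, and take $\lambda=R\tau$ and $\eta=1/(2\lambda)$.

The $R'$-dips with $R'>R$ are too shallow to occur in (\ref{eq:expectation}). By (\ref{eq:decay}) and the decay of $\hat\phi$, all terms together contribute $O(1)$, except those of the $R$-dips with $l=1$. For these terms (\ref{eq:transform}) gives $\hat f_R(\lambda)=\kappa c_j\hat\phi(t)+O(R^{-p})$, because $L$ grows like a positive power of $R$. Here $j\le3J/4$ for large $R$. Moreover $1.15\le\lambda\ell_i\le1.32$, so that
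\[
{\rm Im}\big[\hat\phi(t)(1-e(-\lambda\ell_i))\big]\ge\sin(2\pi\lambda\ell_i)-0.2\ge0.6.
\]
The main terms therefore all have the same sign. By (\ref{eq:coefficients}), the value of (\ref{eq:expectation}) is $\Lambda+O(1)$ for $a=0$ and $-\Lambda+O(1)$ for $a=\eta$, where
\[
c\,\epsilon_0R^{p-\beta}\le|\Lambda|\le C\epsilon_0R^p
\]
and $c,C$ do not depend on $\epsilon_0$. For the mesh $2\eta$ the $R$-dips are also too shallow, and (\ref{eq:expectation}) is $O(1)$ for all $a$.

In each of these cases $m^{00}-\bar m^{00}$ is a sum of $O(R^p)$ independent terms bounded by one. By Hoeffding's inequality and the Borel--Cantelli lemma, it is almost surely within $O(R^{p/2}\log R)$ of its mean. This error is $o(R^{p-\beta})$, since $\beta<1/2<p/2$. Thus for each $\tau\in\Gamma_\beta$, almost surely,
\begin{equation}
\label{eq:three}
\begin{aligned}
m^{00}(\eta,0)&=\bar m^{00}(\eta)+\Lambda+o(\Lambda),\\
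m^{00}(\eta,\eta)&=\bar m^{00}(\eta)-\Lambda+o(\Lambda),\\
q^{00}(2\eta,0)&=2\bar m^{00}(2\eta)+o(\Lambda).
\end{aligned}
\end{equation}
The first two lines give an inhomogeneity of at least $cR^{p-\beta}$. If $\beta=0$, then (\ref{eq:nested}), (\ref{eq:means}) and (\ref{eq:three}) also give
\[
\frac{q^{00}(2\eta,0)}{q^0(2\eta,0)}=\frac{2^{1-p}}{1+\Lambda/\bar m^{00}(\eta)}+o(1).
\]
For small $\epsilon_0$ this ratio stays away from both $2^{1-p}$ and $1-2^{1-p}$. By (\ref{eq:markov1}), the growth rate for the mesh $2\eta$ then stays away from $D(2^{1-p}\|1/2)$.

It remains to find the dimension of $\Gamma_\beta$. Put $d=1-s+2\beta$ and let $0<d'<d$; if $d=0$ there is nothing to prove. The mass transference principle \cite{bv} has the following consequence. If a sequence of intervals has radii $r_i\to0$, and the concentric intervals of radii $r_i^{d'}$ cover every point of an interval $I$ infinitely often, then the points of $I$ lying in infinitely many of the original intervals form a set of dimension at least $d'$. Our intervals have radius $t_0/R$ and spacing $L/R\asymp R^{-d}$. So $\Gamma_\beta$ has dimension at least $d$.

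By Frostman's lemma, $\Gamma_\beta$ carries a probability measure which vanishes on all sets of dimension less than $d'$. By Fubini's theorem, almost surely (\ref{eq:three}) holds for almost every $\tau$ with respect to this measure. We choose one path for which this is true for all rational $\beta$ and $d'$. The sets in (i) below increase with $\beta$ and are contained in $E_\beta$, so we have proved the following.

\begin{proposition}
\label{prop:sharp}
For every $p>1$ and $0<s\le1$ there is a path of type $(p,s)$, with $\bar n(\eta)\sim2\eta^{-p}/(p-1)$, which has the following properties.
\begin{itemize}
\item[(i)] For every $\beta\in[0,s/2]$, the set of $\theta$ with
$\limsup_k\eta_k^{p-\beta}|m_k^{00}-\tilde m_k^{00}|>0$
has dimension exactly $1-s+2\beta$.
\item[(ii)] The set of $\theta$ for which $n_k^{-1}\log\cK^{M,1}$ does not converge to $D(2^{1-p}\|1/2)$ has dimension at least $1-s$.
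\end{itemize}
\end{proposition}

\subsection{Markovian patterns}
\label{subsec:markov}

Markovian strategies of higher order depend on the counts of longer patterns. Let $X$ be an arbitrary continuous path and let $w\in\{0,1\}^r$. In place of (\ref{eq:sawtooth}) we use the following estimate for a small perturbation of the grid.

\begin{lemma}
\label{lem:stability}
Let $\eta\ge h$, $0<\gamma\le h/4$ and $I_i=[a+i\eta-\gamma,a+i\eta+\gamma]$. If $a'+i\eta'\in I_i$ for all $|i|\le r$, then
\[
|F^w(\eta,a)-F^w(\eta',a')|\le2(r+1)V,\qquad V=\sum_{|i|\le r}\nu_{h/2}(I_i).
\]
\end{lemma}

\begin{proof}
Take levels $y_i\in I_i$, $|i|\le r$. Let $\cL(y)$ list the indices of the levels $y_i$ visited by $X$, and let $\cL$ list the indices of the bands $I_i$ visited by $X$, in both cases without immediate repetitions. Then $\cL(y)$ is a subsequence of $\cL$. The numbers of steps in the two lists are $\sum_iN(y_i,y_{i+1})$ and $\sum_iN(\max I_i,\min I_{i+1})$. An interval which contains $[\max I_i,\min I_{i+1}]$ but not $[y_i,y_{i+1}]$ has length at least $h/2$, and has its left endpoint in $I_i$ or its right endpoint in $I_{i+1}$. By Lemma \ref{lem:intervals}, the numbers of steps differ by at most $V$.

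The pattern $w$, started from index $0$, determines a string of $r+1$ indices. Deleting an entry from a list changes the number of occurrences of this string by at most $r+1$. So its numbers of occurrences in $\cL$ and $\cL(y)$ differ by at most $(r+1)V$. This is also true if $\cL(y)$ is empty, since $\cL$ then has at most $V$ steps. For $y_i=a+i\eta$ the number of occurrences in $\cL(y)$ is $F^w(\eta,a)$, because only the last entry of the string can be $\pm r$. For $y_i=a'+i\eta'$ it is $F^w(\eta',a')$. Comparing both with $\cL$ proves the lemma.
\end{proof}

Let $0<h\le1/4$ and $0<\epsilon\le1/(4r+4)$. Put
\[
R=1/(4h),\qquad B=\bar n(h/4),\qquad M=n^*(h/4),
\]
and suppose that $h$ is so small that $B>0$. As $\eta=\theta h$ ranges over $[h,2h]$, the frequency $\lambda=1/(2\eta)$ ranges over $[R,2R]$. Choose $O(1/\epsilon)$ values $\eta'\in[h,2h]$ such that every $\eta$ is within $\epsilon h$ of one of them. Consider the measure $\nu_{h/2}$ and the measures
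\[
\mu_{\eta'}(dx)=h^{-1}F^w(\eta',x)\,dx.
\]
Each has total mass at most $2B$ and gives mass at most $32M$ to any interval of length $1/R$. For $\nu_{h/2}$ this is Lemma \ref{lem:intervals}. For $\mu_{\eta'}$ it holds because $F^w$ is at most the number of crossings of the cell of the first move.

Call $\lambda$ {\em bad} if $\Disc(\mu,\lambda)>\epsilon^2B$ for one of these measures $\mu$. In that case (\ref{eq:ET}), with a suitable $Y=O(\epsilon^{-2})$, and the Cauchy--Schwarz inequality give
\[
\sum_{l\le Y}|\hat\mu(l\lambda)|^2\ge c\,\epsilon^4B^2.
\]
By Lemma \ref{lem:sieve} with $Z=lR$, the sum of the left-hand side over any $1$-separated subset of $[R,2R]$ is at most $C\epsilon^{-4}RMB$. There are $O(1/\epsilon)$ measures. Hence the bad frequencies are covered by at most $C\epsilon^{-9}RM/B$ intervals of length two.

Suppose that $\lambda$ is not bad, and choose $\eta'$ within $\epsilon h$ of $\eta$. For any $a$ and any $a'\in[a,a+\epsilon h]$, Lemma \ref{lem:stability} with $\gamma=(r+1)\epsilon h$ gives
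\[
\Big|m^w(\eta,a)-\sum_jF^w(\eta',a'+2j\eta)\Big|
\le2(r+1)\sum_{|i|\le r}\nu_{h/2}(I_i+2\eta\bZ)\le C_r\epsilon B.
\]
The last step uses the discrepancy bound for $\nu_{h/2}$. By the discrepancy bound for $\mu_{\eta'}$, the average over $a'$ of the sum over $j$ is
\[
\frac1\epsilon\,\mu_{\eta'}\big([a,a+\epsilon h]+2\eta\bZ\big)
=\frac h{2\eta}\,\mu_{\eta'}(\bR)+O(\epsilon B).
\]
The main term does not depend on $a$. So for every continuous path we have
\begin{equation}
\label{eq:cover}
\begin{gathered}
\Delta^w(\theta h)\le C_r\,\epsilon\,\bar n(h/4)\quad\text{for all $\theta\in[1,2]$ outside}\\
\text{at most }\ \frac{C\,n^*(h/4)}{\epsilon^9h\,\bar n(h/4)}\ \text{ intervals of length }16h,
\end{gathered}
\end{equation}
where $C_r$ depends only on $r$, and $C$ only on $r$ and $A$.

If $n^*=o(\bar n)$, the total length of these intervals tends to zero with $h$ for every fixed $\epsilon$. If $X$ is of type $(p,s)$, take $h=2^{-k}$ and $\epsilon=h^\delta$ with $\delta>0$. There are then at most $h^{s-1-9\delta+o(1)}$ intervals. So the values of $\theta$ excluded for infinitely many $k$ form a set of dimension at most $1-s+9\delta$. For all other $\theta$ we have $\Delta^w(\eta_k)=o(\bar n(\eta_k))$. Since $\delta$ is arbitrary and there are countably many patterns, we obtain the following proposition. Its assertion on H\"older paths follows from (\ref{eq:holder}) and the bound $n(\eta,a)=O(\eta^{-1/H})$ for such paths.

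\begin{proposition}
\label{prop:patterns}
(i) If $X$ is of type $(p,s)$, there is a set $E\subset[1,2]$ of dimension at most $1-s$ such that $\Delta^w(\eta_k)/\bar n(\eta_k)\to0$ for every $\theta\notin E$ and every pattern $w$.

(ii) If $\bar n(\eta/2)=O(\bar n(\eta))$ and $n^*(\eta)=o(\bar n(\eta))$, the same convergence holds in Lebesgue measure with respect to $\theta$. This applies to every $H$-H\"older path with $\liminf_{\eta\to0}\eta^{1/H}\bar n(\eta)>0$.
\end{proposition}

\subsection{Blocks of length three or more}
\label{subsec:longer}

Homogeneity is defined in \cite{tkt} for any block length $b$. It means that the empirical distributions of the blocks $(x_{jb+i+1}\dots x_{jb+i+b})$, $j\ge0$, for the shifts $i=0,\dots,b-1$ approach one another in total variation. For $b\ge3$ the level no longer determines the number of moves modulo $b$. We show that Market can use this freedom on all grids $\eta\bZ$ at once.

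Fix $b\ge3$ and $p>1$. For $h=2^{-j}$ put $P=\lceil h^{-1/2}\rceil$ and $K=\lceil h^{1/2-p}\rceil$, and consider only those $h$ with $P\ge2b+2$. For each $v\in\{(P+1)h,\dots,2Ph\}$ form a piece of path as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[1)] Make $b-1$ round trips $0\to v/2\to0$.
\item[2)] Go up to $v$. For each $l=1,\dots,2b+2$ in turn, make $bK$ dips $v\to v-lh\to v$. Then return to $0$.
\item[3)] Make $b-1$ round trips $0\to v\to0$ and one round trip $0\to v/2\to0$.
\end{itemize}
The piece has height $O(h^{1/2})$. Concatenating all the pieces with summable durations therefore gives a continuous path on $[0,T]$.

Every downcrossing lies within a single monotone descent, and $N^1=N^0$. A dip can cross a cell of length $\eta$ only if $h\ge c\eta$, and an excursion from $0$ can do so only if $h\ge c\eta^2$. For given $h$, a level is covered by the dips of at most $2b+3$ pieces. Summing over dyadic $h$, we get
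\begin{align*}
n(\eta,a)&\le C\sum_{h\ge c\eta}PKh/\eta+C\sum_{h\ge c\eta^2}P^2h/\eta=O(\eta^{-p}),\\
n^*(\eta)&\le C\sum_{h\ge c\eta}K+C\sum_{h\ge c\eta^2}P=O(\eta^{1/2-p}+\eta^{-1}).
\end{align*}
The dips with $h\le\eta<2h$ show that $n(\eta,a)\ge c\eta^{-p}$. So the path is of type $(p,\min\{1/2,p-1\})$.

Now consider any grid $\eta\bZ$. Within a piece, the trips to $v/2$, the trips to $v$ and the dips of each depth all occur a multiple of $b$ times. So each piece contributes a multiple of $b$ moves. At the beginning of each group of $bK$ dips, the number $i_0$ of moves already made satisfies
\[
i_0\equiv2(b-1)\Big\lfloor\frac v{2\eta}\Big\rfloor+\Big\lfloor\frac v\eta\Big\rfloor
\equiv\Big\lfloor\frac v\eta\Big\rfloor-2\Big\lfloor\frac v{2\eta}\Big\rfloor\pmod b,
\]
and the last number is $0$ or $1$.

Call $i$ a {\em peak} if $x_ix_{i+1}=10$, and consider
\[
\Sigma=\sum_{\text{peaks }i}\cos\frac{2\pi(i-1/2)}b.
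\]
Let $u_l$ be the number of complete cells in $[v-lh,v]$. If $u_l=0$, the $l$-th group of dips makes no moves. If $u_l\ge1$, its dips begin at the peaks $i_0+2u_lj$, $0\le j<bK$. These contribute $bK\cos(\pi/b)$ to $\Sigma$ if $b$ divides $2u_l$, and zero otherwise. Since $b\ge3$, we have $\cos(\pi/b)>0$. There is at most one other peak in each excursion from $0$ of height at least $\eta$, hence $O(1/\eta)$ in all.

Take $h$ with $h\le\eta<2h$. As $l$ increases, $u_l$ increases in steps of at most one from $u_1\le1$ to $u_{2b+2}\ge b$. So each of the $P$ pieces has a group with $u_l=b$. Therefore, for all small $\eta$,
\[
\Sigma\ge bKP\cos(\pi/b)-O(1/\eta)\ge c\,n(\eta,0).
\]
On the other hand, suppose that the empirical distributions for the $b$ shifts are within $\epsilon$ of one another. A peak is the start of a block beginning with $10$. So the numbers of peaks in the residue classes modulo $b$ differ by at most $\epsilon n+O(1)$. The cosines sum to zero over a period, and hence $\Sigma\le b\epsilon n+O(1)$. This bounds $\epsilon$ from below and proves the following.

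\begin{proposition}
\label{prop:longer}
For every $b\ge3$ and $p>1$ there are a path of type $(p,\min\{1/2,p-1\})$ and a constant $c>0$ with the following property. For every sufficiently small $\eta$, in the game on the grid $\eta\bZ$, the empirical distributions of blocks of length $b$ for some two shifts are at total variation distance at least $c$.
\end{proposition}

\section{Application to growth rates in asset trading games}
\label{sec:application}

In this section we return to Investor's capital, first for an individual path and then for a self-similar process.

\subsection{Individual price paths}
\label{subsec:individual}

Let $X$ be of type $(p,s)$ and let $\theta$ lie outside the set $E$ of Proposition \ref{prop:patterns}. By (\ref{eq:average}), uniformly in $a$,
\[
n(\eta_k,a)\sim\bar n(\eta_k),\qquad
\frac{q^w(\eta_k,a)}{n(\eta_k,a)}=\frac{\bar q^w(\eta_k)}{\bar n(\eta_k)}+o(1).
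\]
The main term of (\ref{eq:markov}), divided by $n$, is a uniformly continuous function of these frequencies. So it does not depend on $a$, up to $o(1)$.

Suppose also that $n_{k+1}/n_k\to2^p$. Since $p>1$, we have $q^i(\eta_k,0)\sim n_k/2$ and hence $m^i(\eta_k,0)\sim n_k/4$. By (\ref{eq:nested}),
\[
m_k^{ii}\sim\frac{n_{k-1}}2\sim2^{1-p}\,\frac{n_k}4,\qquad
m_k^{ij}\sim(1-2^{1-p})\,\frac{n_k}4\quad(i\ne j).
\]
The same relations hold for $\tilde m_k^{ij}$, because $\Delta(\eta_k)=o(n_k)$. Substituting them in (\ref{eq:block}) and (\ref{eq:markov1}) gives the following result.

\begin{proposition}
\label{prop:rates}
Let Market choose any path of type $(p,s)$. For all $\theta$ outside a set of dimension at most $1-s$ the following hold.
\begin{itemize}
\item[(i)] For each $r$, the oscillation of $n^{-1}\log\cK^{M,r}$ over the grids $a+\eta_k\bZ$, $a\in\bR$, tends to zero.
\item[(ii)] The first condition in (\ref{eq:tkt}) implies the second, and it implies
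\begin{equation}
\label{eq:rates}
\frac{\log\cK^{M,1}}{n_k}\to D\Big(2^{1-p}\Big\|\frac12\Big),\qquad
\frac{\log\cK^B}{n_k}\to\frac12D\Big(2^{1-p}\Big\|\frac12\Big).
\end{equation}
\item[(iii)] If $\bar n(\eta/2)/\bar n(\eta)\to2^p$ as $\eta\to0$, then (\ref{eq:tkt}) and (\ref{eq:rates}) hold.
\end{itemize}
By Proposition \ref{prop:sharp}, the dimension $1-s$ can not be lowered in (iii).
\end{proposition}

\subsection{Self-similar price processes}
\label{subsec:selfsimilar}

Let $X(t)$, $t\ge0$, be a continuous process which is self-similar with index $H=1/p\in(0,1)$ and has stationary ergodic increments. Assume that
\begin{equation}
\label{eq:moment}
{\rm P}(X(1)=0)=0,\qquad {\rm E}|X(1)|^\alpha<\infty\ \text{ for some }\alpha>p.
\end{equation}
Examples are fractional Brownian motion, the Rosenblatt process and continuous linear fractional stable motion (see \cite{em}). We first find the limits of the averaged counts by superadditivity, as is done for fractional Brownian motion in \cite{dlmp}. We then apply (\ref{eq:cover}), and finally remove the exceptional meshes by scaling.

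We indicate the time interval as an additional argument. If an interval is cut into two parts $I$ and $I'$, its sequence of moves is the concatenation of the two sequences, with at most one move between them. Hence
\begin{equation}
\label{eq:additive}
0\le\bar m^w(\eta;I\cup I')-\bar m^w(\eta;I)-\bar m^w(\eta;I')\le|w|.
\end{equation}
These averages depend only on the increments of $X$. To see that they are integrable, take $p<p'<\alpha$. The variation embedding theorem of Friz and Victoir \cite{fv} states that
\[
\|X\|_{p'\text{-var};[0,1]}^\alpha\le C\int_0^1\!\!\int_0^1\frac{|X(t)-X(t')|^\alpha}{|t-t'|^{1+\alpha/p'}}\,dt\,dt'.
\]
The right-hand side has finite mean, and $n(1,a;[0,1])\le\|X\|_{p'\text{-var};[0,1]}^{p'}$.

By Kingman's subadditive ergodic theorem, $\bar m^w(1;[0,t])/t$ converges almost surely and in $L^1$. By (\ref{eq:additive}) the limit is invariant under time shifts, so it is a constant $c_w/2$. Superadditivity gives $c_0+c_1\ge{\rm E}\,\bar n(1;[0,t])/t$, which is positive for large $t$. By self-similarity, for every time interval $I$,
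\begin{equation}
\label{eq:mean-limit}
\eta^p\bar m^w(\eta;I)\to c_w|I|/2\quad\text{in probability as }\eta\to0.
\end{equation}

Next we bound $n^*$. Divide $[0,T]$ into $l$ equal intervals $I_i$, and let $\sigma_l$ be the largest oscillation of $X$ on one of them. Then
\[
N(a,a+\eta)\le l+\sum_{i:\,a\in X(I_i)}\bar n(\eta/2;I_i).
\]
For fixed $l$, (\ref{eq:mean-limit}) therefore gives
\[
\eta^pn^*(\eta)\le2^p(c_0+c_1)\sup_a\omega([a-\sigma_l,a+\sigma_l])+o_{\rm P}(1).
\]
The occupation measure $\omega$ almost surely has no atoms, because ${\rm P}(X(t)=X(t'))=0$ for $t\ne t'$. Letting $l\to\infty$, we see that $\eta^pn^*(\eta)\to0$ in probability. Now (\ref{eq:cover}), (\ref{eq:mean-limit}) and bounded convergence give
\begin{equation}
\label{eq:most-meshes}
\int_1^2{\rm P}\big(h^p\Delta^w(\theta h)>\epsilon\big)\,d\theta\to0\qquad(h\to0)
\end{equation}
for every $\epsilon>0$.

Fix $0<\epsilon<1/3$. By (\ref{eq:most-meshes}) with $h=2\eta/3$, there are nonrandom meshes $\eta_-\in[(1-\epsilon)\eta,\eta]$ and $\eta_+\in[\eta,(1+\epsilon)\eta]$ such that ${\rm P}(\eta^p\Delta^w(\eta_\pm)>\epsilon)\to0$ as $\eta\to0$. By self-similarity, $\sup_am^w(\eta,a)$ has the law of $\sup_am^w(1,a;[0,T\eta^{-p}])$. It is therefore stochastically nonincreasing in $\eta$, and the same is true of the infimum. Compare the supremum with that for $\eta_-$, and the infimum with that for $\eta_+$. By (\ref{eq:mean-limit}), with probability tending to one,
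\[
\frac{c_wT}{2(1+\epsilon)^p}-2\epsilon\le\eta^pm^w(\eta,a)\le\frac{c_wT}{2(1-\epsilon)^p}+2\epsilon
\qquad\text{for all }a.
\]
Finally $|q^1-q^0|\le2A/\eta$ gives $c_0=c_1$, and (\ref{eq:nested}) gives $c_{00}=c_{11}=2^{1-p}c_0$. Hence $c_{01}=c_{10}=(1-2^{1-p})c_0$. Together with (\ref{eq:markov}) and (\ref{eq:block}) this proves our last result.

\begin{proposition}
\label{prop:selfsimilar}
Let $X$ be a continuous $H$-self-similar process, $0<H<1$, with stationary ergodic increments, which satisfies (\ref{eq:moment}) with $p=1/H$. Then there are constants $c_w$, with $c_0=c_1>0$, such that for every pattern $w$
\[
\sup_a\big|\eta^pm^w(\eta,a)-c_wT/2\big|\to0\quad\text{in probability as }\eta\to0.
\]
For every $\theta$, including $\theta=1$, (\ref{eq:tkt}) and (\ref{eq:rates}) hold in probability. Moreover, for every order $r$,
\[
\frac{\log\cK^{M,r}}{n_k}\to\sum_{w\in\{0,1\}^r,\ c_w>0}\frac{c_w}{2c_0}\,D\Big(\frac{c_{w1}}{c_w}\Big\|\frac12\Big)
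\quad\text{in probability.}
\]
\end{proposition}

\section{Discussions}
\label{sec:discussions}

We have shown that homogeneity for pairs follows from the geometry of the path for almost every mesh, whether or not $H=1/2$. This differs from forcing, since a Market which knows $\theta$ can still violate homogeneity for that value. But if the path is of type $(p,s)$ and Investor draws $\theta$ uniformly and independently of it, then homogeneity holds with probability one. Proposition \ref{prop:longer} shows that for longer blocks the homogeneity used in Section 3.3 of \cite{tkt} remains a real assumption.

Lemma \ref{lem:dimension} also applies to dilated sequences. Let $a_n$ be positive reals with $a_{n+1}-a_n\ge c$ and $a_n=O(n^\alpha)$, and let $d_N(x)$ be the usual normalized discrepancy of $a_1x,\dots,a_Nx$ modulo one. Apply the lemma to the lists $(a_n/R)_{n\le R^{1/\alpha}}$, with $p=s=1/\alpha$ and $\beta$ slightly above $q/\alpha$. After rescaling $x$ into $[1,2]$ we obtain
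\[
\dim\Big\{x>0:\limsup_{N\to\infty}N^qd_N(x)>0\Big\}\le1-\frac{1-2q}\alpha
\qquad(0<q<1/2).
\]
Treating each term of (\ref{eq:ET}) separately gives $1-(1-2q)/(\alpha+q)$. As far as we know, the latter is the bound previously available from the method of \cite{baker}.

Some questions remain. For patterns of length greater than two we have proved the dimension bound $1-s$, but not the bound $1-s+2\beta$ for $\beta>0$. We have not determined whether Proposition \ref{prop:longer} holds with $s=1$ for every $b\ge3$. Proposition \ref{prop:selfsimilar} covers non-Gaussian processes and all patterns, but it gives convergence in probability, whereas \cite{dlmp} gives almost sure convergence of the number of rounds for fractional Brownian motion. Also, our argument does not evaluate the constants $c_w/c_0$ for $|w|\ge3$.

\appendix
\section{A counting lemma for dilations of a separated set}

Here we prove the estimate used in Lemma \ref{lem:dimension}. Counting problems of this form are real-variable analogues of GCD sums. Aistleitner, El-Baz and Munsch \cite{aem} treat a related one through moments of the zeta function. For our range an elementary argument suffices. It borrows the familiar device of raising a short Dirichlet polynomial to a power.

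\begin{lemma}
\label{lem:counting}
Let $Z\ge2$ and $Y=Z^\gamma$ with $0\le\gamma\le1/2$. Let $\Theta\subset[1,2]$ be a $1/Z$-separated set of $K\ge1$ points. Let $W$ be the number of solutions of
\begin{equation}
\label{eq:near}
\Big|\log\frac{l\tau}{l'\tau'}\Big|\le\frac2Z
\end{equation}
in positive integers $l,l'\le Y$ and $\tau,\tau'\in\Theta$. Then $W\le C_\epsilon Z^\epsilon\,YK^{1+\gamma}$ for every $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}

\begin{proof}
Given $l,l',\tau$, the point $\tau'$ lies in an interval of length $8/Z$, so it has at most nine possible values. Thus $W\le9KY^2$, which suffices if $\gamma\le\epsilon$. Otherwise put $j=\lfloor1/\gamma\rfloor\le1/\epsilon$ and $U=Y^j=Z^z$. Then $1/2\le z=j\gamma\le1$. The constants below may depend on $\epsilon$.

Let ${\bf A}(\tau,\tau')$ be the number of pairs $(l,l')$ satisfying (\ref{eq:near}). The matrix ${\bf A}$ is symmetric with nonnegative entries, and its largest eigenvalue is at least its mean row sum $W/K$. Hence $(W/K)^j$ is at most the largest row sum of ${\bf A}^j$.

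The row sum at $\tau$ counts the chains of $j$ solutions of (\ref{eq:near}) leading from $\tau$ to some $\tau'\in\Theta$. For such a chain, let $u$ and $u'$ be the products of its $l$'s and of its $l'$'s. Then $u,u'\le U$ and $|\log(u\tau/(u'\tau'))|\le2j/Z$. So $u/u'$ lies within $C/Z$ of one of the $K$ numbers $\tau'/\tau\in[1/2,2]$. By the divisor bound, $(u,u')$ has at most $CZ^\epsilon$ factorizations into $j$ pairs $(l,l')$, and each factorization belongs to at most $9^j$ chains.

We count the pairs $(u,u')$ according to the reduced form of $u/u'$. Reduced fractions with denominators in $[V,2V)$ are $1/(4V^2)$-separated. So at most $C\min\{V^2,\ K+KV^2/Z\}$ of them can occur, and each comes from at most $U/V$ pairs. Summing over the powers of two $V\le U$, the number of pairs is at most
\[
CU\sum_V\Big(\min\Big\{V,\frac KV\Big\}+\frac{KV}Z\Big)
\le CU\big(K^{1/2}+KZ^{z-1}\big)\le CUK^z.
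\]
The last step uses $1/2\le z\le1$ and $K\le2Z$. Therefore
\[
(W/K)^j\le CZ^\epsilon UK^z=CZ^\epsilon(YK^\gamma)^j,
\]
and taking $j$-th roots proves the lemma.
\end{proof}

\end{document}
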